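# Randomly ordered Kaczmarz methods that beat the Chebyshev bound for ill-conditioned linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a consistent $m\times n$ linear system with condition number $\kappa$, Chebyshev iteration and the conjugate gradient method have the worst-case convergence factor $(\kappa-1)/(\kappa+1)$ per pair of matrix-vector products. We construct a one-row or two-row Kaczmarz method with momentum that visits the rows in a new random order in each sweep. A sweep costs one pair of products, up to $O(m+n)$ operations. Given bounds on the nonzero singular values with ratio $\kappa\ge400$, its root-mean-square convergence factor in exact arithmetic is strictly smaller than the Chebyshev factor for every matrix. For any fixed tolerance, a variant needs the fraction $\sqrt{6/7}+o(1)$ of the work of Chebyshev iteration as $\kappa\to\infty$. We also prove that no randomized algorithm using only matrix-vector products improves on the Chebyshev factor in the worst case. Row access is therefore strictly stronger at equal work. For Gaussian rows with a general covariance, a known limiting spectrum and a random right-hand side, a cyclic block method gains a factor that approaches two as the dimension, $\kappa$ and the number of blocks grow, in that order.

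## 1. Introduction

We study the iterative solution of a consistent linear system
$$Ax=b,\qquad A\in\mathbb C^{m\times n},\quad b\in\mathbb C^m, \tag{1.1}$$
and seek its least-norm solution $x_\star=A^\dagger b$. Bounds on the singular values are assumed to be known. After multiplication by a scalar, they take the form
$$\text{every nonzero singular value of }A\text{ lies in }[1/\kappa,1],\qquad \kappa>1. \tag{1.2}$$

A sweep of the Kaczmarz method forms one inner product with each row and adds one multiple of each row to the iterate. This is the same arithmetic as one product with $A$ and one with $A^*$. We call it one *work unit*, and we ignore $O(m+n)$ further operations per unit. In $k$ work units, Chebyshev iteration [5] and the conjugate gradient method for $AA^*y=b$ reduce the error by the factor $2\rho^k$ or better, where
$$\rho=\frac{\kappa-1}{\kappa+1}.$$

Much work has gone into making Kaczmarz methods faster, through random [2], two-row [3] and greedy [4] selection. Li, Xiao and Zhang [1] combined two-row projections with greedy selection and sampling, and observed constant-factor savings over one-row methods. Their two-row step uses the inner product between the selected rows. This raises a basic question. Can the interaction between rows be used to beat the factor $\rho$ on every matrix, without additional work?

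The known lower bounds suggest otherwise. Chebyshev methods are essentially optimal among deterministic matrix-vector algorithms [6]. Dereziński, Epperly and Meyer [7] and Shamir [8] recently proved lower bounds of order $\kappa\log(1/\varepsilon)$ for randomized ones.

The known improvements need assumptions on the matrix. Optimal overrelaxation attains $\rho^2$ if $AA^*$ has a constant diagonal and is consistently ordered [9]. Randomized Kaczmarz wins on sufficiently tall Gaussian systems [2]. For rows of unit length, accelerated Kaczmarz [10, 11] reduces the squared error by about $e^{-\sigma_{\min}}$ per sweep, which improves on $\rho^2$ only when $\sigma_{\max}$ exceeds about $4$. Conjugate gradient acceleration of Kaczmarz sweeps [12] costs two sweeps per step, and Eisenstat's device [13] for removing this cost needs the entries of $AA^*$. The bounds of Oswald and Zhou [14] for shuffled sweeps are not accelerated.

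We answer the question affirmatively for ill-conditioned systems. The first two results below assume nothing about the shape, rank, sparsity or row norms of $A$.

- For $\kappa\ge400$, a randomly ordered Kaczmarz method with constant parameters has a root-mean-square convergence factor smaller than $\rho$ (Theorem 3.2).
- For a fixed tolerance and $\kappa\to\infty$, the same method with varying parameters and a short initial smoothing needs the fraction $\sqrt{6/7}+o(1)$ of the work of Chebyshev iteration (Theorem 3.5).
- No randomized matrix-vector algorithm can guarantee a relative error below $\rho^k$ in $k$ work units in all dimensions (Theorem 4.1). The improvement is therefore out of reach of every Krylov method.
- For large Gaussian systems with a general covariance, a known limiting spectrum and a random right-hand side, a cyclic method with $p$ blocks has a residual convergence factor at most $\rho^{2p/(p+1)+o(1)}$ as $\kappa\to\infty$ (Theorem 3.6).

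The saving that we prove for all matrices is modest, about 7.4%. Its significance is that the Chebyshev bound is not the worst-case cost of solving (1.1). We know of no earlier method that improves on this bound for all matrices. The comparison concerns guarantees under (1.2), and conjugate gradients can still be faster on a particular matrix with a clustered spectrum.

Section 2 studies one randomly ordered sweep. Section 3 presents the methods and proves their convergence. Section 4 compares them with matrix-vector algorithms, and Section 5 concludes the paper.

## 2. Preliminaries

We write $\langle u,v\rangle=\operatorname{Re}(u^*v)$ and $\|u\|_M^2=\langle Mu,u\rangle$. The symbol $\preceq$ denotes the semidefinite order. Put
$$K=AA^*,\qquad \lambda=\kappa^{-2}.$$
By (1.2), $0\preceq K\preceq I$, and the nonzero eigenvalues of $K$ lie in $[\lambda,1]$.

Fix a partition of the rows into blocks $\tau$ of one or two rows. The proofs hold for any partition, and the block size matters only for the cost. For a block with independent rows, the projection used in [1] is
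$$x\leftarrow x+A_\tau^*(A_\tau A_\tau^*)^{-1}(b_\tau-A_\tau x).$$
In a sweep of such steps, each block also sees the corrections made by all earlier blocks. The corresponding entries of $K$ thus act on the iterate without being computed.

To describe this, order the blocks uniformly at random. Let $D$ be the block diagonal part of $K$. Let $L$ contain those blocks $K_{ij}$ for which $j$ precedes $i$, with zeros elsewhere. Define
$$S=L-L^*,\qquad\text{so that}\qquad D+2L=K+S.$$
A sweep therefore applies $K$ implicitly, with a skew-Hermitian error $S$ of mean zero. The next lemma bounds this error. The average over orderings in its proof is of the kind used in [14].

**Lemma 2.1.** *We have $\mathbb E\,S^*S\preceq\frac13 I$.*

*Proof.* For $i\ne j$, we have $S_{ij}=s_{ij}K_{ij}$, where $s_{ij}=1$ if $j$ precedes $i$ and $s_{ij}=-1$ otherwise. For distinct $i,j,l$, the product $s_{ij}s_{il}$ equals $-1$ exactly when $i$ lies between $j$ and $l$. Its mean is therefore $1/3$. Writing $\operatorname{bd}$ for the block diagonal part, we obtain
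$$3\,\mathbb E\,S^*S=(K-D)^2+2\operatorname{bd}\big((K-D)^2\big).$$
Since $K^2\preceq K$, we have $\operatorname{bd}((K-D)^2)=\operatorname{bd}(K^2)-D^2\preceq D-D^2$. The claim follows from
$$I-(K-D)^2-2(D-D^2)=(I-D-K)^2+2(K-K^2)\succeq0.\qquad\square$$

Our sweep will solve a block triangular system with the matrix
$$N=27I+9(D+2L)=B+I+9S,\qquad B=26I+9K.$$

**Lemma 2.2.** *We have $\|N^{-1}\|\le1/27$. There is a deterministic Hermitian matrix $\Sigma$ with $0\preceq\Sigma\preceq I$ such that*
$$\mathbb E\,N^{-1}=(B+I+\Sigma)^{-1}.$$
*If $\delta=N^{-1}f$ for a fixed vector $f$, then $9\,\mathbb E[S\delta]=\Sigma\,\mathbb E\delta$.*

*Proof.* The Hermitian part of $N$ is $N_0=B+I\succeq27I$, which gives the norm bound. Reversing the order replaces $N$ by $N^*$. Hence
$$\mathbb E\,N^{-1}=\mathbb E\,\tfrac12(N^{-1}+N^{-*})=\mathbb E\,(N^*N_0^{-1}N)^{-1}=\mathbb E\,(N_0+81S^*N_0^{-1}S)^{-1}.$$
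The last expression is at most $N_0^{-1}$. By the operator convexity of the inverse and Lemma 2.1, it is at least
$$(N_0+3\,\mathbb E\,S^*S)^{-1}\succeq(N_0+I)^{-1}.$$
Taking inverses gives $0\preceq\Sigma\preceq I$. Finally, $9\,\mathbb E[S\delta]=f-N_0\mathbb E\delta=\Sigma\,\mathbb E\delta$. $\square$

The following matrices occur only in the analysis:
$$T=I+\Sigma,\qquad W=B+2T.$$
They satisfy
$$I\preceq T\preceq2I,\qquad 28I+9K\preceq W\preceq30I+9K. \tag{2.1}$$

## 3. Kaczmarz methods with momentum

We first give the randomly ordered method and analyze it with constant parameters. We then choose the parameters to reach a fixed tolerance. Finally, we treat a cyclic method for Gaussian rows.

### 3.1. The randomly ordered method

The method combines a damped Kaczmarz sweep with Polyak's momentum [16]. It also stores one scalar for each row, which is used to damp the error caused by $S$.

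**Algorithm 3.1** (randomly ordered Kaczmarz method with momentum).

*Input:* $A$, $b$, $x_0\in\operatorname{range}(A^*)$, and parameters $\beta_k,h_k$.

Set $x_{-1}=x_0$, $g_{-1}=0\in\mathbb C^m$ and $w_{-1}=0\in\mathbb C^n$. For $k=0,1,2,\dots$:

1. Set $z=z^0=x_k-(9\beta_k/h_k)w_{k-1}$.
2. Draw a new uniformly random order of the blocks. For each block $\tau$ in this order, compute
$$\delta_\tau=(27I+9A_\tau A_\tau^*)^{-1}\big[h_k(b_\tau-A_\tau z)+26\beta_k(g_{k-1})_\tau\big],\qquad z\leftarrow z+\frac{18}{h_k}A_\tau^*\delta_\tau.$$
3. Set $g_k=\delta-\beta_kg_{k-1}$ and $w_k=(h_k/18)(z-z^0)-\beta_kw_{k-1}$.
4. Set $x_{k+1}=x_k+\beta_k(x_k-x_{k-1})+w_k$.

The matrices $A_\tau A_\tau^*$ have order at most two and are computed once. After that, each iteration costs one work unit. By induction, $w_k=A^*g_k$, and step 2 is forward substitution in
$$N\delta=h_k(b-Ax_k)+\beta_kBg_{k-1}.$$

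Choose vectors $e,d\in\mathbb C^m$ with
$$A^*e=x_k-x_\star,\qquad A^*d=x_k-x_{k-1}, \tag{3.1}$$
and write $g=g_{k-1}$, $\beta=\beta_k$ and $h=h_k$. One iteration then becomes
$$\delta=N^{-1}(-hKe+\beta Bg),\qquad g^+=\delta-\beta g,\qquad d^+=\beta d+g^+,\qquad e^+=e+d^+. \tag{3.2}$$
We define a kinetic energy and a momentum by
$$\mathcal T(d,g)=\|d\|_B^2+\tfrac12\|2d-g\|_T^2,\qquad P(d,g)=Bd+T(2d-g).$$

**Lemma 3.1.** *For fixed $e,d,g$, the step (3.2) satisfies*
$$\mathbb E\,P(d^+,g^+)=\beta P(d,g)-hKe, \tag{3.3}$$
$$\mathbb E\,\mathcal T(d^+,g^+)\le\beta^2\mathcal T(d,g)-h\,\mathbb E\langle Ke,d^++\beta d\rangle. \tag{3.4}$$

*Proof.* Put $u=2d-g$ and $u^+=2d^+-g^+=d^++\beta d$. Then $\delta=u^+-\beta u$, and the first equation of (3.2) reads
$$Bg^++\delta+9S\delta+hKe=0. \tag{3.5}$$
We have $P(d^+,g^+)-\beta P(d,g)=Bg^++T\delta$. Taking expectations in (3.5) and using Lemma 2.2 gives (3.3).

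Next take the inner product of (3.5) with $u^+$. The first two terms are
$$\langle Bg^+,u^+\rangle=\|d^+\|_B^2-\beta^2\|d\|_B^2,\qquad \langle\delta,u^+\rangle=\tfrac12\big(\|u^+\|^2-\beta^2\|u\|^2+\|\delta\|^2\big).$$
Since $\langle S\delta,\delta\rangle=0$ and $u$ is fixed, Lemma 2.2 gives
$$9\,\mathbb E\langle S\delta,u^+\rangle=\mathbb E\langle\Sigma\delta,\beta u\rangle=\tfrac12\mathbb E\big(\|u^+\|_\Sigma^2-\beta^2\|u\|_\Sigma^2-\|\delta\|_\Sigma^2\big).$$
Adding these identities yields
$$\mathbb E\,\mathcal T(d^+,g^+)-\beta^2\mathcal T(d,g)+\tfrac12\mathbb E\|\delta\|_{I-\Sigma}^2+h\,\mathbb E\langle Ke,u^+\rangle=0.$$
As $\Sigma\preceq I$, this proves (3.4). $\square$

**Theorem 3.2.** *Suppose that (1.1) is consistent and (1.2) holds with $\kappa\ge400$. Run Algorithm 3.1 with*
$$\vartheta=1-\kappa^{-1/2},\qquad h_k=h=140\vartheta,\qquad \beta_k=\beta=1-\gamma,\qquad \gamma=\frac{4\vartheta}{\kappa}\sqrt{\frac76}.$$
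*Then, for every $x_0\in\operatorname{range}(A^*)$ and every $k\ge0$,*
$$\mathbb E\|x_k-x_\star\|^2\le5\sqrt\kappa\,\Big(1-\frac{4c_\kappa}{\kappa}\Big)^k\|x_0-x_\star\|^2,\qquad c_\kappa=\sqrt{\frac76}\,\Big(1-\frac4{3\sqrt\kappa}\Big).$$
*Moreover, $c_\kappa>1$, and hence $1-4c_\kappa/\kappa<1-4/\kappa<\rho^2$.*

*Proof.* **Step 1: the energy.** Condition (3.1) determines $e$ and $d$ only up to $\ker A^*=\ker K$. At every iteration, choose the $d$ that minimizes $\mathcal T(d,g)$. The gradient of $\mathcal T$ in $d$ is $2P$, so this choice gives $P\perp\ker K$. Define
$$\mathcal E=\mathcal T+\gamma\langle P,e-d\rangle+h\langle Ke,e-d\rangle-\frac\gamma2\|d-g\|_T^2.$$
This quantity does not depend on the choice of $e$. Initially $d=g=0$, so $\mathcal E_0=h\|x_0-x_\star\|^2$.

**Step 2: one iteration.** Condition on the past, and mark quantities at the next iteration by a prime. The new minimizer is $d'=d^++\nu$ with $\nu\in\ker K$. It is determined by
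$$Q\big(P(d^+,g^+)+W\nu\big)=0,$$
where $Q$ is the orthogonal projector onto $\ker K$. Thus $\nu$ is a fixed linear function of $QP(d^+,g^+)$, which has mean zero by (3.3). It follows that $\mathbb E\nu=0$. Consequently,
$$\mathbb EP'=\beta P-hKe,\qquad \mathcal T'\le\mathcal T(d^+,g^+),\qquad \mathbb E\|d'-g^+\|_T^2=\mathbb E\|\beta d+\nu\|_T^2\ge\beta^2\|d\|_T^2.$$
Take $e'=e+d'$. Then $e'-d'=e$ and $Ke'=K(e+d^+)$. With (3.4), we obtain
$$\mathbb E\,\mathcal E'\le\beta\Big[\beta\mathcal T+\gamma\langle P,e\rangle+h\langle Ke,e-d\rangle-\frac{\gamma\beta}2\|d\|_T^2\Big].$$
The definitions give $\langle P,d\rangle-\mathcal T=\frac12\|d\|_T^2-\frac12\|d-g\|_T^2$. The bracket therefore equals $\mathcal E+\frac{\gamma^2}2\|d\|_T^2$. Since $T\preceq2I$ and $B\succeq26I$,
$$\mathbb E\,\mathcal E'\le\beta\Big(\mathcal E+\frac{\gamma^2}{26}\mathcal T\Big). \tag{3.6}$$

**Step 3: a spectral inequality.** Put $\theta=\vartheta/(1-2\lambda)\le1$. We claim that
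$$\frac h4\|d\|_K^2+\frac{\gamma^2}{4h}\|P\|_{K^\dagger}^2\le\theta\,\mathcal T. \tag{3.7}$$
Let $u=2d-g$ and $v=Tu$. Then $P=Bd+v$ and, by (2.1), $\mathcal T\ge\|d\|_B^2+\frac14\|v\|^2$.

Expand $d$ and $v$ in an eigenbasis of $K$. Zero eigenvalues contribute nothing to the left side of (3.7). For an eigenvalue $t\in[\lambda,1]$, it suffices to show that
$$\frac{\lambda(1-2\lambda)}{30t}\,\big|(26+9t)d_i+v_i\big|^2\le r(t)|d_i|^2+\tfrac14|v_i|^2,$$
where
$$r(t)=26+9t-\frac{ht}{4\theta}=26(1-t)+70\lambda t>0.$$
By the Cauchy–Schwarz inequality, this holds if
$$\frac{(26+9t)^2}{r(t)}+4\le\frac{30t}{\lambda(1-2\lambda)}.$$
The left side is convex in $t$ and the right side is linear, so we check the endpoints. At $t=1$, the left side is $17.5/\lambda+4\le30/\lambda$. At $t=\lambda$, it is at most
$$\frac{26(1+\lambda/2)^2}{1-\lambda}+4\le\frac{30}{1-2\lambda}.$$
This proves (3.7).

**Step 4: the energy controls the error.** Put $f=e-\frac12d+\frac\gamma{2h}K^\dagger P$. Because $P\in\operatorname{range}(K)$, completing the square gives
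$$\mathcal E=\mathcal T-\frac\gamma2\big(\langle P,d\rangle+\|u-d\|_T^2\big)-\frac h4\|d\|_K^2-\frac{\gamma^2}{4h}\|P\|_{K^\dagger}^2+h\|f\|_K^2.$$
Also,
$$\langle P,d\rangle+\|u-d\|_T^2\le\|d\|_B^2+\tfrac32\|d\|_T^2+\tfrac32\|u\|_T^2\le3\mathcal T.$$
Hence
$$\mathcal E\ge s\mathcal T+h\|f\|_K^2,\qquad s=1-\theta-\tfrac32\gamma. \tag{3.8}$$
We have $\theta\le\vartheta+2\lambda$ and $\gamma\le4.33/\kappa$. Since $\kappa\ge400$, these give $s\ge0.6/\sqrt\kappa$. By the definition of $f$, (3.7) and (3.8),
$$h\|x_k-x_\star\|^2=h\|e\|_K^2\le3\big(h\|f\|_K^2+\mathcal T\big)\le\frac3s\,\mathcal E\le5\sqrt\kappa\,\mathcal E.$$
Finally, $\gamma/(26s)\le1/(3\sqrt\kappa)$. Thus (3.6) and (3.8) yield
$$\mathbb E\,\mathcal E'\le\Big[1-\gamma\Big(1-\frac1{3\sqrt\kappa}\Big)\Big]\mathcal E\le\Big(1-\frac{4c_\kappa}\kappa\Big)\mathcal E.$$
Induction proves the error bound. The last assertion holds because $c_\kappa\ge c_{400}>1.008$. $\square$

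**Remark 3.3.** The source of the gain is visible in Step 3. At the top of the spectrum, $B$ equals $35$, so the step $h$ can approach $4\cdot35$. At the bottom, the effective mass $W$ is at most about $30$. The ratio $35/30=7/6$ is the factor by which the condition number of $K$ is effectively reduced.

**Remark 3.4.** The theorem also applies to a Hermitian positive definite system $My=b$ with eigenvalues in $[\lambda,1]$. Take $A=M^{1/2}$ and write every vector of Algorithm 3.1 that lies in $\mathbb C^n$ as $A$ times a coefficient vector. The algorithm becomes a randomly ordered Gauss–Seidel method with momentum that uses only the rows of $M$. A sweep costs one product with $M$, and the bound holds for $\|y_k-M^{-1}b\|_M^2$.

### 3.2. Reaching a fixed tolerance

Because of its prefactor, the bound in Theorem 3.2 overtakes the Chebyshev bound only at very high accuracy. We now remove this drawback for large $\kappa$. Recall that Chebyshev iteration needs
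$$(1+o(1))\,\frac\kappa2\operatorname{arcosh}\frac1\varepsilon$$
work units to guarantee a fixed relative error $\varepsilon$ as $\kappa\to\infty$.

Let $q_J$ be the polynomial of degree $J$ defined by
$$q_J(\sin^2\phi)=\frac{\sin(2J+1)\phi}{(2J+1)\sin\phi}.$$
It satisfies $q_J(0)=1$. On $[0,1]$, it satisfies $|q_J(t)|\le1$ and $\sqrt t\,|q_J(t)|\le1/(2J+1)$.

**Algorithm 3.2** (randomly ordered Kaczmarz method with Chebyshev parameters).

*Input:* $A$, $b$, $\kappa$ and $\vartheta\in(0,1)$.

1. Set $h=140\vartheta$, and define $\eta>0$ by $2\cosh\eta-2=h\lambda/(30+9\lambda)$.
2. Set $J=\lceil\kappa^{5/6}\rceil$ and $x_0=\tilde q(A^*A)A^*b$, where $\tilde q(t)=(1-q_J(t))/t$. This costs at most $J$ work units.
3. Run Algorithm 3.1 from $x_0$ with
$$\beta_k=\frac{\cosh(k-1)\eta}{\cosh(k+1)\eta},\qquad h_k=h\,\frac{\cosh k\eta}{\cosh(k+1)\eta}.$$

**Theorem 3.5.** *Fix $\vartheta\in(0,1)$ and $t_0>0$. There is a constant $C=C(\vartheta,t_0)$ such that, for every consistent system satisfying (1.2) and every $k\le t_0\kappa$, Algorithm 3.2 satisfies*
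$$\big(\mathbb E\|x_k-x_\star\|^2\big)^{1/2}\le\Big(\frac1{\cosh k\eta}+C\kappa^{-1/6}\Big)\|x_\star\|.$$
*Consequently, for each fixed $\varepsilon\in(0,1)$ and a suitable $\vartheta=\vartheta(\kappa,\varepsilon)$, the root-mean-square relative error is at most $\varepsilon$ after*
$$\Big(\sqrt{\tfrac67}+o(1)\Big)\frac\kappa2\operatorname{arcosh}\frac1\varepsilon$$
*work units as $\kappa\to\infty$, uniformly in the system and its dimensions.*

*Proof.* We show that the iterates follow a Chebyshev iteration preconditioned by $W$. Normalize $\|x_\star\|=1$. Below, $C$ depends only on $\vartheta$ and $t_0$. Note that $\eta$, $|1-\beta_k|$ and $|h-h_k|$ are all at most $C/\kappa$.

**Step 1: stability.** For a state $\xi=(e,d,g)$, put
$$|\xi|^2=\mathcal T(d,g)+h\langle Ke,e-d\rangle=\|d\|_{B-hK/4}^2+\tfrac12\|2d-g\|_T^2+h\|e-\tfrac12d\|_K^2.$$
Since $B-hK/4\succeq\min\{26,35(1-\vartheta)\}I$, this seminorm is equivalent to $\|e\|_K+\|d\|+\|g\|$.

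For the parameters $(1,h)$, inequality (3.4) gives $\mathbb E|\xi^+|^2\le|\xi|^2$. Let $\Phi_k$ be the random linear map (3.2) with parameters $(\beta_k,h_k)$. Changing the parameters changes $\delta$, $g^+$ and $d^+$ by at most $C|\xi|/\kappa$. Hence $\mathbb E|\Phi_k\xi|^2\le(1+C/\kappa)|\xi|^2$.

The maps $\Phi_k$ are independent. With $\Phi_{k:j}=\Phi_{k-1}\cdots\Phi_j$, we obtain
$$\mathbb E|\Phi_{k:j}\xi|^2\le C|\xi|^2,\qquad 0\le j\le k\le t_0\kappa. \tag{3.9}$$

**Step 2: the reference iteration.** Let $H=hA^*W^{-1}A$, restricted to $\operatorname{range}(A^*)$. By (2.1), its eigenvalues lie in $[2\cosh\eta-2,\,140/37]$, and $\|H^{1/2}x\|$ is equivalent to $\|Ax\|$. In particular, the spectrum of $(\cosh\eta)I-H/2$ lies in $[-1,1]$.

Put $\omega=\kappa^{-2/3}$. Let $X_0$ be the projection of $x_0-x_\star=-q_J(A^*A)x_\star$ onto the eigenspaces of $H$ with eigenvalues at most $\omega^2$. The properties of $q_J$ give
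$$\|X_0\|\le1,\qquad \|x_0-x_\star-X_0\|\le\frac{C\|A(x_0-x_\star)\|}\omega\le C\kappa^{-1/6}. \tag{3.10}$$
With $\mathsf T_k$ the Chebyshev polynomial of the first kind, define
$$X_k=\frac{\mathsf T_k\big((\cosh\eta)I-H/2\big)}{\cosh k\eta}\,X_0,\qquad \hat g_k=-h_kW^{-1}AX_k.$$
Then $\|X_k\|\le1/\cosh k\eta$.

Choose $\hat e_0$ with $A^*\hat e_0=X_0$, and set $\hat g_{-1}=\hat g_0$ and $\hat d_0=-\hat g_0/2$. Continue by
$$\hat d_{k+1}=\beta_k\hat d_k+\hat g_k,\qquad \hat e_{k+1}=\hat e_k+\hat d_{k+1}.$$
The Chebyshev recurrence shows that $A^*\hat e_k=X_k$ for all $k$.

The inequality $|\mathsf T_k(t)-\mathsf T_{k-1}(t)|\le\sqrt{2-2t}$ on $[-1,1]$ gives $\|X_k-X_{k-1}\|\le\omega+\eta$ for $k\ge1$. All the $X_k$ lie in the subspace on which $H\preceq\omega^2I$. Therefore
$$\|\hat g_k\|\le C\omega,\qquad \|\hat g_k-\beta_k\hat g_{k-1}\|\le C\omega^2. \tag{3.11}$$

**Step 3: the defect.** Apply $\Phi_k$ to the deterministic state $\hat\xi_k=(\hat e_k,\hat d_k,\hat g_{k-1})$. The sweep solves $N\delta=W\hat g_k+\beta_kB\hat g_{k-1}$. Thus
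$$\zeta_k:=\Phi_k\hat\xi_k-\hat\xi_{k+1}=(a_k,a_k,a_k),\qquad a_k=\delta-\hat g_k-\beta_k\hat g_{k-1}.$$
Lemma 2.2 gives
$$(B+T)\,\mathbb Ea_k=T(\hat g_k-\beta_k\hat g_{k-1}).$$
By (3.11), $|\zeta_k|\le C\omega$ and $|\mathbb E\zeta_k|\le C\omega^2$.

**Step 4: accumulation.** Let the actual states be $\xi_{k+1}=\Phi_k\xi_k$, where $\xi_0=(e_0,0,0)$ and $A^*e_0=x_0-x_\star$. Then
$$\xi_k-\hat\xi_k=\Phi_{k:0}(\xi_0-\hat\xi_0)+\sum_{j<k}\Phi_{k:j+1}\mathbb E\zeta_j+\sum_{j<k}\Phi_{k:j+1}(\zeta_j-\mathbb E\zeta_j).$$
The terms of the last sum are orthogonal in mean square. Indeed, for $i<j$, the order used in sweep $i$ enters the $i$th and $j$th terms only through the centered factor $\zeta_i-\mathbb E\zeta_i$. By (3.9) and (3.10),
$$\big(\mathbb E|\xi_k-\hat\xi_k|^2\big)^{1/2}\le C\big(\kappa^{-1/6}+k\omega^2+\sqrt k\,\omega\big)\le C\kappa^{-1/6}.$$
This proves the error bound.

Finally, $\kappa\eta\to2\sqrt{7\vartheta/6}$ and $J=o(\kappa)$. Apply the bound with a tolerance $\varepsilon'<\varepsilon$. Letting $\vartheta\to1$ and $\varepsilon'\to\varepsilon$ sufficiently slowly gives the work estimate. $\square$

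### 3.3. A cyclic method for Gaussian rows with a general covariance

For random rows, a larger gain is possible. Cyclic partial updates are known to speed up message passing on Gaussian matrices [15]. We quantify such a gain for linear systems with a general covariance. In this subsection, all symbols other than $A,b,K,\kappa,\lambda,\rho$ are defined afresh.

Let $A=n^{-1/2}X\Gamma^{1/2}$, where $X$ is a real $m\times n$ standard Gaussian matrix. Assume that:

- $m/n\to\alpha>0$;
- the deterministic matrices $\Gamma\succeq0$ have bounded norms and a limiting spectral law $\nu$;
- the limiting spectral law $\mu$ of $K$ is supported in $[\lambda,1]$;
- $b$ is uniform on the unit sphere and independent of $A$.

Put $G(z)=\int(t-z)^{-1}d\mu(t)$. We use the Marchenko–Pastur equation
$$z=-\frac1{G(z)}+\int\frac{s\,d\nu(s)}{1+\alpha sG(z)}, \tag{3.12}$$
and the fact that $1+\alpha sG(z)\ne0$ for $s\in\operatorname{supp}\nu$ and $z\notin[\lambda,1]$. Both can be found in [17].

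Fix $p\ge1$, assume that $p$ divides $m$, and split the rows into $p$ equal blocks. Let $\Pi_t$ be the coordinate projector onto block $t\bmod p$. Define
$$\zeta(w)=\frac\rho p(w+w^2+\dots+w^p),\qquad z(\zeta)=\frac{1+\lambda}2-\frac{1-\lambda}4\Big(\zeta+\frac1\zeta\Big).$$
The map $z$ sends the unit disk onto the complement of $[\lambda,1]$, with $z(0)=\infty$ and $z(\rho)=0$. With $z=z(\zeta(w))$, define real coefficients by
$$pG(z)=\sum_{l\ge1}\phi_lw^l,\qquad p\big(1+zG(z)\big)=\sum_{l\ge1}\psi_lw^l.$$

**Algorithm 3.3** (cyclic block method with memory). For $t=0,1,2,\dots$, compute
$$x_t=\sum_{l=1}^t\phi_lA^Tf_{t-l},\qquad f_t=\Pi_t(b-Ax_t)+\sum_{1\le l\le t/p}\psi_{lp}f_{t-lp}.$$

The vector $f_t$ is supported on one block. For fixed $t$, a step therefore costs $1/p$ work units, provided that the vectors $A^Tf_j$ are stored.

**Theorem 3.6.** *Under these assumptions, let $r>1$ solve $\rho^2(r^2+r^4+\dots+r^{2p})=p$. Then*
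$$\limsup_{t\to\infty}\Big(\lim_{n\to\infty}\mathbb E\|b-Ax_t\|^2\Big)^{1/(2t)}\le\frac1r.$$
*The resulting factor per work unit is $r^{-p}$, which equals $\rho^{2p/(p+1)+o(1)}$ as $\kappa\to\infty$.*

*Proof.* **Step 1: a variance bound.** Put
$$v(z)=1-\frac{|G(z)|^2}{\int|t-z|^{-2}d\mu(t)}\in[0,1).$$
Taking imaginary parts in (3.12), and extending to real $z$ by continuity, gives
$$v(z)=\int\Big|\frac{\sqrt\alpha\,sG(z)}{1+\alpha sG(z)}\Big|^2d\nu(s).$$
Thus $v(z(\zeta))$ is the squared norm of an analytic $L^2(\nu)$-valued function on the unit disk. This function vanishes at zero, so the Schwarz lemma yields
$$v(z(\zeta))\le|\zeta|^2. \tag{3.13}$$

**Step 2: the large-dimensional limit.** Let $\omega=e^{2\pi i/p}$ and $U=\sum_{j=0}^{p-1}\omega^j\Pi_j$. The law of $K$ is orthogonally invariant, so $K$ and $U$ are asymptotically free [18]. Denote their limits in a tracial probability space by $\mathsf k$ and $\mathsf u$.

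Since $\mathsf u^j$ has trace zero for $0<j<p$, the elements $\mathsf k_j=\mathsf u^j\mathsf k\mathsf u^{-j}$, $0\le j<p$, are free. Each residual is a fixed polynomial in $K$ and $U$ applied to $b$. Its mean squared norm therefore converges to the squared $L^2$ norm of the same polynomial $\mathsf r_t$ in $\mathsf k$ and $\mathsf u$.

Write $z_j=z(\zeta(\omega^{-j}w))$ and $G_j=G(z_j)$. Let $\mathsf f(w)$ be the limiting generating series of the $f_t$. We have $\Pi_t=p^{-1}\sum_j\omega^{-jt}U^j$ and $\mathsf f(\omega^{-j}w)=\mathsf u^{-j}\mathsf f(w)$. The recursion becomes
$$\Lambda(w)\,\mathsf f(w)=\frac1p\sum_j\frac{\mathsf u^j}{1-\omega^{-j}w},\qquad \Lambda(w)=1-\sum_j\big(1-G_j(\mathsf k_j-z_j)\big). \tag{3.14}$$
A summand of $\Lambda$ is zero when $z_j=\infty$. In particular, $\Lambda(0)=1$, so (3.14) determines the series.

**Step 3: inversion.** For $|w|<r$, discrete Parseval gives
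$$\sum_j|\zeta(\omega^{-j}w)|^2=\frac{\rho^2}p\sum_{l=1}^p|w|^{2l}<1.$$
By (3.13), the numbers $v_j=v(z_j)$ have sum $\theta<1$.

We use the expansion in alternating words from free probability [19]. The elements
$$Y_j=\big(G_j(\mathsf k_j-z_j)\big)^{-1}-1$$
are free and centered, and $\|Y_j\|_2^2=v_j/(1-v_j)$. Let $R$ be the sum of $1$ and all words $Y_{j_1}\cdots Y_{j_l}$ in which adjacent indices differ.

By freeness, these words are orthogonal, and the norm of each is the product of the norms of its letters. Moreover,
$$\sum_{j\ne i}\|Y_j\|_2^2(1-v_j)=\theta-v_i\le\theta(1-v_i).$$
Hence the squared norms of the words of length $l$ add up to at most $\theta^l/(1-\theta)$. It follows that $R$ is an analytic $L^2$-valued function on $|w|<r$.

The sum $R_j$ of the words beginning with $Y_j$ satisfies $R_j=Y_j(R-R_j)$. Thus $R_j=(1-G_j(\mathsf k_j-z_j))R$. Summing over $j$ gives $\Lambda R=1$.

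**Step 4: the residual.** From (3.14),
$$\sum_t\mathsf r_tw^t=\frac1{1-w}-G_0\,\mathsf k\,R(w)\sum_j\frac{\mathsf u^j}{1-\omega^{-j}w}.$$
At $w=\omega^j\ne1$, we have $\zeta(w)=0$ and $G_0=0$, so the pole is removable. At $w=1$, we have $\Lambda=G_0\mathsf k$, so the two poles cancel. The series is therefore analytic on $|w|<r$, and the Cauchy estimates give the stated bound.

As $\kappa\to\infty$, the equation for $r$ gives $\log r\sim\frac2{p+1}\log(1/\rho)$. $\square$

## 4. Comparison with matrix-vector methods

To show that the gains of Section 3 require more than matrix-vector products, we need a lower bound with the exact factor $\rho$. The bounds in [7, 8] for randomized algorithms leave a constant gap that is larger than our gain. We close it for the error in rectangular systems. The proof uses Gaussian conditioning as in [20], and the resulting recursion is related to the lower bounds for first order methods in [21].

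**Theorem 4.1.** *Fix $\kappa>1$ and an integer $k\ge0$. Consider a randomized algorithm that is given $b$, adaptively forms at most $2k$ products of $A$ or $A^T$ with real vectors, and returns any vector $\hat x$. Suppose that*
$$\mathbb E\|\hat x-x_\star\|^2\le\varepsilon^2\|x_\star\|^2$$
*for all real systems of full row rank that satisfy (1.2), in all dimensions. Then $\varepsilon\ge\rho^k$.*

*Proof.* Fix $0<\alpha<\rho^2$ and a unit vector $b$. Let $m=\lfloor\alpha n\rfloor$, and let $A$ have independent $N(0,1/n)$ entries. As $n\to\infty$, its extreme singular values tend to $1\pm\sqrt\alpha$, and $n^{-1}\operatorname{tr}K^{-1}\to\alpha/(1-\alpha)$ in probability. All fixed moments of $\|A\|$ and $\|A^\dagger\|$ remain bounded [22, 23].

Put $y=K^{-1}b$ and $x=x_\star=A^Ty$. We may assume that exactly $2k$ products are formed.

After $t$ products, let $\mathcal U_t$ be the span of the vectors multiplied by $A^T$, and let $\mathcal V_t$ be the span of those multiplied by $A$. Define
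$$\mathcal L_t=\operatorname{span}(b)+\mathcal U_t+A\mathcal V_t,\qquad \mathcal R_t=\mathcal V_t+A^T\mathcal U_t.$$
Write $Q_{\mathcal S}$ for the orthogonal projector onto $\mathcal S^\perp$. Given the answers and the algorithm's random choices, $A$ is a known matrix plus $Q_{\mathcal U_t}A'Q_{\mathcal V_t}$, where $A'$ is an independent copy of $A$. Hence the conditional law of $x$ is invariant under orthogonal maps that fix $\mathcal R_t$ pointwise. The same holds for $y$ and $\mathcal L_t$.

Let $Q_1\preceq Q_{\mathcal U_t}$ and $Q_2\preceq Q_{\mathcal V_t}$ be projectors determined by the answers, with bounded coranks. The derivatives of $y$ and $x$ with respect to $A$ in a direction $uv^T$ are
$$\partial y=-K^{-1}\big(u\,v^Tx+Av\,u^Ty\big),\qquad \partial x=(I-A^\dagger A)v\,u^Ty-A^\dagger u\,v^Tx.$$
Integrate by parts in the Gaussian block $Q_1AQ_2$. This is valid because the functions involved are rational and integrable, so they have no pole on almost every coordinate line. We obtain
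$$\begin{aligned}\mathbb E\langle Q_1y,AQ_2x\rangle&=\frac1n\mathbb E\Big[\operatorname{tr}\big(Q_2(I-A^\dagger A)\big)\|Q_1y\|^2-\operatorname{tr}(Q_1K^{-1})\|Q_2x\|^2-2\langle Q_2x,A^\dagger Q_1y\rangle\Big]\\&=(1-\alpha)\,\mathbb E\|Q_1y\|^2-\frac\alpha{1-\alpha}\,\mathbb E\|Q_2x\|^2+o(1).\end{aligned}$$

For $(Q_1,Q_2)=(Q_{\mathcal U_t},Q_{\mathcal R_t})$, the left side is $\mathbb E\|Q_{\mathcal R_t}x\|^2$, because $A^Ty=x$. For $(Q_1,Q_2)=(Q_{\mathcal L_t},Q_{\mathcal V_t})$, it is zero, because $Ax=b$. Put
$$E_t=\mathbb E\|Q_{\mathcal R_t}x\|^2,\qquad F_t=(1-\alpha)^2\,\mathbb E\|Q_{\mathcal L_t}y\|^2.$$
The two identities become
$$E_t=(1-\alpha)^2\,\mathbb E\|Q_{\mathcal U_t}y\|^2+o(1),\qquad F_t=\alpha\,\mathbb E\|Q_{\mathcal V_t}x\|^2+o(1). \tag{4.1}$$
They remain valid with the indicator of any event determined by the first $t$ answers inserted in the expectations. We may therefore fix the sequence of choices between $A$ and $A^T$ one step at a time.

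More precisely, restrict the expectations to an event that specifies the first $t+1$ choices. There are two cases.

- If product $t+1$ is with $A$, then $\mathcal U_{t+1}=\mathcal U_t$, and $\mathcal V_{t+1}$ lies in the span of $\mathcal R_t$ and one known vector. By (4.1) and rotational invariance, $E_{t+1}=E_t+o(1)$ and $F_{t+1}\ge\alpha E_t-o(1)$.
- If it is with $A^T$, the same argument gives $F_{t+1}=F_t+o(1)$ and $E_{t+1}\ge F_t-o(1)$.

These estimates are uniform over further restriction to events determined by the answers. Indeed, (4.1) holds for the conditional expectations with errors that tend to zero in $L^1$. The Gaussian Poincaré inequality shows that each of the four squared norms in (4.1) differs from its conditional expectation by $o(1)$ in $L^1$, since its gradient has bounded moments and the entries have variance $1/n$. Thus the recursions hold for the squared norms themselves, with errors that tend to zero in $L^1$.

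At $t=0$, (4.1) gives $F_0=\alpha E_0+o(1)$, again in this pathwise sense. Induction on $t$, followed by taking expectations, yields
$$E_t\ge\alpha^{\lceil t/2\rceil}E_0-o(1),\qquad F_t\ge\alpha^{\lfloor t/2\rfloor+1}E_0-o(1).$$

Since $\alpha<\rho^2$, a fixed multiple of $A$ satisfies (1.2) on an event $\Omega$ of probability tending to one. Reflection in $\mathcal R_{2k}$ preserves the answers, the conditional law of $A$ and the event $\Omega$. It changes the sign of $Q_{\mathcal R_{2k}}x$. Hence
$$\varepsilon^2E_0\ge\mathbb E\big[\mathbf 1_\Omega\|\hat x-x\|^2\big]\ge E_{2k}-o(1)\ge\alpha^kE_0-o(1).$$
The quantity $E_0=\mathbb E\|x\|^2$ is bounded away from zero. Let $n\to\infty$ and then $\alpha\to\rho^2$. $\square$

**Corollary 4.2.** *Fix $0<\varepsilon\le10^{-4}$. For all sufficiently large $\kappa$, Algorithm 3.2 with a suitable $\vartheta$ reaches root-mean-square relative error $\varepsilon$ on every consistent system satisfying (1.2). It does so in fewer work units than any matrix-vector algorithm needs to give the same guarantee in all dimensions.*

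*Proof.* By Theorem 4.1, a matrix-vector algorithm needs at least $(1-o(1))\frac\kappa2\log(1/\varepsilon)$ work units. For $\varepsilon\le10^{-4}$,
$$\sqrt{6/7}\,\operatorname{arcosh}(1/\varepsilon)\le\sqrt{6/7}\,\log(2/\varepsilon)<\log(1/\varepsilon).$$
Now apply Theorem 3.5. $\square$

## 5. Conclusions

We have shown that the interaction between rows in a Kaczmarz sweep can be used to pass the limit of matrix-vector methods.

- For $\kappa\ge400$, a randomly ordered one-row or two-row method has a root-mean-square convergence factor below the Chebyshev factor on every consistent system.
- At any fixed tolerance, a variant needs the fraction $\sqrt{6/7}+o(1)$ of the Chebyshev work as $\kappa\to\infty$.
- Randomization alone cannot give this gain, since $\rho$ is the exact worst-case factor for matrix-vector algorithms.
- For large Gaussian systems with a general covariance, a known limiting spectrum and a random right-hand side, the gain in the exponent approaches two.

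We have not determined the best constant for arbitrary matrices, and we prove no improvement for all matrices when $\kappa<400$. The results assume exact arithmetic and known spectral bounds. They count arithmetic with the rows rather than computing time, and we report no numerical experiments.

## References

[1] T. Li, M.-L. Xiao and X.-F. Zhang, *Two-dimensional greedy randomized Kaczmarz methods for solving large-scale linear systems*, arXiv:2506.20940, 2025.

[2] T. Strohmer and R. Vershynin, *A randomized Kaczmarz algorithm with exponential convergence*, J. Fourier Anal. Appl., 15 (2009).

[3] D. Needell and R. Ward, *Two-subspace projection method for coherent overdetermined systems*, J. Fourier Anal. Appl., 19 (2013).

[4] Z.-Z. Bai and W.-T. Wu, *On greedy randomized Kaczmarz method for solving large sparse linear systems*, SIAM J. Sci. Comput., 40 (2018).

[5] G. H. Golub and R. S. Varga, *Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods*, Numer. Math., 3 (1961).

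[6] A. S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity, 8 (1992).

[7] M. Dereziński, E. N. Epperly and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

[8] O. Shamir, *A simple complexity lower bound for solving $Ax=b$*, arXiv:2609.10874, 2026.

[9] D. M. Young, *Iterative methods for solving partial difference equations of elliptic type*, Trans. Amer. Math. Soc., 76 (1954).

[10] Y. T. Lee and A. Sidford, *Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems*, FOCS, 2013.

[11] J. Liu and S. J. Wright, *An accelerated randomized Kaczmarz algorithm*, Math. Comp., 85 (2016).

[12] Å. Björck and T. Elfving, *Accelerated projection methods for computing pseudoinverse solutions of systems of linear equations*, BIT, 19 (1979).

[13] S. C. Eisenstat, *Efficient implementation of a class of preconditioned conjugate gradient methods*, SIAM J. Sci. Statist. Comput., 2 (1981).

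[14] P. Oswald and W. Zhou, *Random reordering in SOR-type methods*, Numer. Math., 135 (2017).

[15] R. Rossetti, B. Nazer and G. Reeves, *Linear operator approximate message passing (OpAMP)*, arXiv:2405.08225, 2024.

[16] B. T. Polyak, *Some methods of speeding up the convergence of iteration methods*, USSR Comput. Math. Math. Phys., 4 (1964).

[17] J. W. Silverstein and S.-I. Choi, *Analysis of the limiting spectral distribution of large dimensional random matrices*, J. Multivariate Anal., 54 (1995).

[18] B. Collins and P. Śniady, *Integration with respect to the Haar measure on unitary, orthogonal and symplectic group*, Comm. Math. Phys., 264 (2006).

[19] F. Lehner, *On the computation of spectra in free probability*, J. Funct. Anal., 183 (2001).

[20] M. Simchowitz, A. El Alaoui and B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, STOC, 2018.

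[21] M. Celentano, A. Montanari and Y. Wu, *The estimation error of general first order methods*, COLT, 2020.

[22] Z. D. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed., Springer, 2010.

[23] N. Halko, P.-G. Martinsson and J. A. Tropp, *Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions*, SIAM Rev., 53 (2011).
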